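# A Worst-Case Justification of Random-Walk Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existing explanations of link prediction heuristics assume that the graph was drawn from a random model. We show that one popular heuristic, personalized PageRank, needs no such assumption. Take any graph with $n$ nodes and average degree $d$, whose links arrive in any order. Suppose the nodes can be given unit vectors, in any dimension and with hindsight, so that linked nodes have average inner product $h$ and each node has total squared inner product at most $s$. Then lists of the $\mathrm{poly}(s)$ nodes of highest PageRank predict at least a fraction
$$h-2\sqrt{(1-h)/d}-2/d$$
of the links, up to an arbitrarily small error. The list length does not depend on $n$, and its exponent tends to $1$ as $d$ grows. For $d\ge2$ the fraction is positive exactly when $h$ exceeds the Ramanujan bound $2\sqrt{d-1}/d$. On a grid of values of $h$ with spacing below $1/d$, no algorithm can guarantee a larger fraction, even with lists of length $o(n)$. On regular graphs of fixed degree we also prove the converse: PageRank succeeds only if such a latent space exists. Finally, the Katz and Adamic/Adar weightings admit no comparable guarantee, however they are tuned.

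## 1 Introduction

Given part of a network and one of its nodes, a link predictor suggests the nodes to which it will connect. Simple scores built from short paths are known to do this well (Liben-Nowell & Kleinberg, 2003). Sarkar, Chakrabarti and Moore (2010) proposed an explanation: nodes have positions in a latent space, nearby nodes tend to link, and path counts estimate the latent distances. Their proofs are concentration arguments. They use independent uniform positions, conditionally independent links, a fixed dimension and large degrees. Real networks need not have any of these properties. This leaves open whether the heuristics owe their success to the latent geometry or to the randomness of the model.

We show that geometry is enough. We do not use the latent space to generate the graph. We use it as a *competitor*, which may be fitted to the entire graph, including the links to be predicted. It is judged by its *homophily* $h$, the average similarity of linked nodes, and its *crowding* $s$, a soft count of the nodes similar to any one node. Personalized PageRank sees only past links and fits no parameters.

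The main results are these.

- For every graph, arrival order and latent space, PageRank with lists of length $O(s^{1+\eta})$ has recall at least $\Phi_d(h-\epsilon)$, where
$$\Phi_d(h)=h-2\sqrt{\frac{1-h}{d}}-\frac2d ,$$
and $\eta=O(1/\log d)$ for fixed $\epsilon$ (Theorem 3.4). Only the average degree enters.
- For every placement of the nodes in $\mathbb R^D$, PageRank finds nearly all links between mutually near nodes, whatever other links the graph contains (Theorem 4.1).
- The recall $\Phi_d(h)$ is optimal among all predictors whenever $d(1-\Phi_d(h))$ is an integer between $2$ and $d$ (Theorem 5.2).
- On $d$-regular graphs, PageRank predicts a positive fraction of held-out links with bounded lists *if and only if* some latent space of bounded crowding has homophily above $2\sqrt{d-1}/d$ (Theorem 5.3).
- PageRank weights each node on a path by $1/\mathrm{degree}$. Every weight that decays polynomially more slowly fails, even when $h$ is close to $1$ (Theorem 6.1). The path lengths we use and the exponent $\eta$ also have the right order (Section 6).

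Section 2 gives definitions and earlier work. Section 3 proves the main theorem, and Section 4 applies it to Euclidean positions. Section 5 treats optimality and the converse. Section 6 studies degree weights and path lengths, and Section 7 concludes.

## 2 Review of Previous Studies

### 2.1 Link Prediction

Let $G$ be a simple undirected graph with $n$ nodes, $m\ge1$ links, degrees $d_i$ and average degree $d=2m/n$. Each link $ij$ gives two *arcs*, $(i,j)$ and $(j,i)$. The links are ordered arbitrarily.

To predict a link $e$, the predictor is shown a graph $G_e$ on the same nodes, which contains all earlier links and is contained in $G-e$. The two extremes are the *online* protocol, where $G_e$ holds only the earlier links, and the *leave-one-out* protocol, where $G_e=G-e$. For an arc $(i,j)$ of $e$, the predictor receives $G_e$ and $i$ and lists $K$ nodes. The arc is *missed* if $j$ is not listed. The *recall* is the fraction of the $2m$ arcs that are not missed. For a score we count ties against the predictor: the arc is missed if more than $K$ nodes score at least as high as $j$.

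Fix $z\in(0,1)$. Personalized PageRank scores $j$ by
$$\pi_i(j)=(1-z)\sum_{t\ge0}z^tP^t(i,j),$$
where $P$ is the simple random walk on $G_e$, which stays put at isolated nodes. Its two-step term is proportional to the resource allocation index (Zhou et al., 2009), which counts common neighbors with weight $1/\mathrm{degree}$.

Since Sarkar et al. (2010), heuristics have been analyzed in stochastic blockmodels (Sarkar et al., 2015) and in spatial random graphs (Hashimoto et al., 2015). Shi and Meyer (2026) derive the weight $1/\mathrm{degree}$ from a variance calculation in hyperbolic random graphs. Chung et al. (2024) give guarantees for neural link predictors on graphons. All of these assume a random model. Zhang and Chen (2018) show without a model that PageRank and Katz scores can be approximated from local subgraphs, but not that the scores predict links.

Two other lines of work give worst-case guarantees. PageRank finds sets of low conductance (Andersen et al., 2006). That analysis does not concern withheld links, and our theorem applies even when most links leave every small set. In online matrix prediction, specially designed algorithms have regret per round of order $d^{-1/2}$, up to logarithms, against comparators closely related to ours (Hazan et al., 2012; Christiano, 2014; see also Herbster et al., 2020). They maintain a matrix by semidefinite programming or matrix exponentiation. To our knowledge, no guarantee of this kind was known for a path-based heuristic, and the optimal recall was not known for any algorithm.

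### 2.2 Latent Space Models

In the model of Hoff et al. (2002), nodes lie in $\mathbb R^D$ and link independently, with a probability that decreases with distance. Much is now known about recovering the distances in such models (Arias-Castro et al., 2021; Dani et al., 2022; Huang et al., 2026). In an arbitrary graph there are no true distances to recover, so we keep only a notion of similarity.

**Definition 2.1** *A latent space assigns to each node $i$ two vectors $u_i,v_i$ of norm at most $1$ in a Euclidean space of any dimension. Write $M_{ij}=\langle u_i,v_j\rangle$. Its homophily is*
$$h=\frac1{2m}\sum_{\text{arcs }(i,j)}M_{ij}.$$
*For $s\ge1$, it has crowding at most $s$ if $\sum_{j}M_{ij}^2\le s$ for every $i$, where the sum runs over all nodes.*

Every positive semidefinite matrix $M$ with unit diagonal is of this form. Here are three examples.

1. Partition the nodes into communities of size at most $s$, and let $M_{ij}$ indicate a shared community. The crowding is at most $s$, and $h$ is the fraction of links inside communities.
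2. Given points $x_i$ in any dimension, take $M_{ij}=e^{-\alpha|x_i-x_j|}$ or $e^{-\alpha|x_i-x_j|^2}$. The points may be the output of any embedding algorithm. Homophily and crowding are then analogous to alignment and uniformity in contrastive learning (Wang & Isola, 2020).
3. Taking $u_i\ne v_i$ describes links between different kinds of nodes, such as users and items.

**Relation to link prediction.** A latent space is itself a predictor. The list $\{j:M_{ij}\ge\mu\}$ has at most $s/\mu^2$ nodes, and these lists have recall at least $h-\mu$. We ask how much of this performance a heuristic can match without knowing $M$.

**Sources of the method.** Bounding a degree-reweighted trace by closed walks follows the proof by Hsieh et al. (2023) of the Moore bound of Alon et al. (2002). Our reweighting is modeled on the Bethe Hessian (Saade et al., 2014). Charging a cycle to its latest link is the idea behind the greedy spanner (Althöfer et al., 1993). Barak et al. (2011) showed that high local and low global correlation force many large eigenvalues. Lemma 3.3 is a version of that principle which loses nothing to irregular degrees.

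## 3 Arbitrary Graphs with Arbitrary Arrival Order

A missed link closes few short cycles when it arrives. We deduce that the missed links behave spectrally like a forest, and then that they cannot be very homophilous in any latent space of small crowding.

Fix an even integer $\ell\ge2$ and a number $\theta>0$. The *weight* of a walk $i_0,\dots,i_t$ is $\prod_{r<t}1/d_{i_r}$, with degrees taken in the final graph $G$. Call an arc $(i,j)$ *weak* if the paths from $i$ to $j$ with fewer than $\ell$ links, all earlier than $ij$, have total weight at most $\theta$.

Let $F$ be a set of weak arcs. Let $\mathrm{out}(i)$ and $\mathrm{in}(j)$ count the arcs of $F$ leaving $i$ and entering $j$. For a parameter $a\ge1$, put $\delta=3a\theta^{1/\ell}$ and
$$p_i=\mathrm{out}(i)+a^2-1+\delta d_i,\qquad q_j=\mathrm{in}(j)+a^2-1+\delta d_j .$$
Both families have the same sum,
$$W=|F|+(a^2-1)n+2m\delta. \tag{1}$$
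Define $B_{ij}=(p_iq_j)^{-1/2}$ for $(i,j)\in F$, and $B_{ij}=0$ otherwise. For a set $U$ of nodes, let $B_U$ consist of the columns of $B$ indexed by $U$.

The trace of $(B_U^{\top}B_U)^{\ell/2}$ is a sum over closed walks $i_0,\dots,i_\ell=i_0$. In these walks the nodes at even positions lie in $U$, and each step, oriented from its odd position to its even position, is an arc of $F$. Call such walks *admissible*. Each contributes
$$\prod_{r<\ell,\ r\text{ even}}\frac1{q_{i_r}}\ \prod_{r<\ell,\ r\text{ odd}}\frac1{p_{i_r}} .$$
A closed walk is *contractible* if its lift to the universal covering tree is closed. Equivalently, repeatedly erasing backtracks erases the whole walk. This property is invariant under rotation and reversal.

**Lemma 3.1** *The contractible admissible walks contribute at most $a^{-\ell}|U|$.*

**Proof:** Fix the starting node $i_0\in U$, and root the covering tree of its component at a lift $o$ of $i_0$. Give a tree node $y$ above $i$ the mass $\omega_y=q_i$ at even depth, and $\omega_y=p_i$ at odd depth. Keep a tree link if, oriented from its odd end to its even end, it lies above an arc of $F$. In the resulting forest, $\omega_y\ge\deg(y)+a^2-1$.

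Root each component of the forest. For a finitely supported function $\phi$, use $2|\phi_y\phi_{y'}|\le a\phi_y^2+\phi_{y'}^2/a$ whenever $y'$ is the parent of $y$. This gives
$$2\sum_{\text{links }yy'}|\phi_y\phi_{y'}|\le\sum_y\Big(a+\frac{\deg(y)-1}{a}\Big)\phi_y^2\le\frac1a\sum_y\omega_y\phi_y^2 .$$
The first inequality holds at the roots too, since $a\ge1$. Hence the symmetric operator with entries $(\omega_y\omega_{y'})^{-1/2}$ on the forest links has norm at most $1/a$. The contractible admissible walks from $i_0$ lift to distinct closed walks from $o$ in the forest. Their contribution is therefore at most the $(o,o)$ entry of the $\ell$th power of this operator, which is at most $a^{-\ell}$. ■

**Lemma 3.2** *The non-contractible admissible walks contribute at most $a^{-\ell}|U|$.*

**Proof:** Since $p_i,q_i\ge\delta d_i$, a walk contributes at most $\delta^{-\ell}$ times its weight. It suffices to show that the total weight is at most $3^\ell\theta|U|$.

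Up to rotation, every non-contractible closed walk is a simple cycle $y_0,\dots,y_{v-1}$, with $v\ge3$, together with a possibly empty closed walk inserted at each $y_r$. This follows by induction on the length. If no node repeats, the walk is a simple cycle. Otherwise some rotation of it is a concatenation of two shorter closed walks. One of them is non-contractible. Decompose that one, and insert the other.

Consider the latest link of the cycle. By admissibility it has an orientation $(i,j)\in F$ with $j\in U$. Rotate the walk, and reverse it if necessary, so that this link of the cycle is the last step and is traversed from $y_{v-1}=j$ to $y_0=i$. This preserves the weight, and each resulting walk comes from at most $2\ell$ original walks.

There are at most $2^{\ell-1}$ choices for the set of times at which the other cycle steps are taken. Such a choice fixes $v$ and the lengths of the inserted walks. The weight of the whole walk is the product of three factors: the weights of the inserted walks, the weight of the path $y_0,\dots,y_{v-1}$, and $1/d_j$. We sum them in turn.

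- The closed walks of a given length at a given node have total weight at most $1$, since this total is a return probability.
- The path runs from $i$ to $j$ and has fewer than $\ell$ links, all earlier than $ij$. As $(i,j)$ is weak, these paths have total weight at most $\theta$.
- The sum of $1/d_j$ over the arcs $(i,j)$ with $j\in U$ is at most $|U|$.

The total weight is thus at most $\ell2^\ell\theta|U|\le3^\ell\theta|U|$. ■

Together the two lemmas give
$$\operatorname{tr}\big[(B_U^\top B_U)^{\ell/2}\big]\le2a^{-\ell}|U|\qquad\text{for every set }U. \tag{2}$$
The trace counts all nodes equally, whereas homophily counts them in proportion to degree. We bridge this gap by applying (2) to the sets of nodes of high degree, at all scales at once.

**Lemma 3.3** *For every latent space of crowding at most $s$ and every $\sigma>0$,*
$$\sum_{(i,j)\in F}M_{ij}\le2m\sigma+\Big(\frac{8s}{\sigma^2}\Big)^{1/\ell}\frac Wa .$$

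**Proof:** Let $\Gamma=\sum_ip_iu_iu_i^\top$. Then $\operatorname{tr}\Gamma\le W$, and
$$\sum_jv_j^\top\Gamma v_j=\sum_ip_i\sum_jM_{ij}^2\le sW .$$
For $k\in\mathbb Z$, let $\Pi_k$ project onto the eigenvectors of $\Gamma$ with eigenvalue in $[2^k,2^{k+1})$. If $(i,j)\in F$ then $p_i>0$, so $u_i$ lies in the range of $\Gamma$, and
$$M_{ij}=\sum_k\langle\Pi_ku_i,\Pi_kv_j\rangle .$$
Put $T=sW/(2m\sigma^2)$ and $U_k=\{j:Td_j\ge2^k\}$. We split the terms according to whether $j\in U_k$.

*Terms with $j\notin U_k$.* Let $v_j'=\sum_{k:\,j\notin U_k}\Pi_kv_j$. Then
$$Td_j|v'_j|^2\le\sum_k2^k|\Pi_kv_j|^2\le v_j^\top\Gamma v_j ,$$
so $\sum_jd_j|v_j'|^2\le2m\sigma^2$. By Cauchy–Schwarz, these terms add up to
$$\sum_{(i,j)\in F}\langle u_i,v_j'\rangle\le\sum_jd_j|v_j'|\le2m\sigma .$$

*Terms with $j\in U_k$.* Let $Y_k$ be the Gram matrix of the vectors $\sqrt{p_i}\,\Pi_ku_i$, and let $Z_k=B_{U_k}B_{U_k}^\top$. By Cauchy–Schwarz, these terms add up to
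$$\sum_k\sum_{j\in U_k}\Big\langle\sum_iB_{ij}\sqrt{p_i}\,\Pi_ku_i,\ \sqrt{q_j}\,\Pi_kv_j\Big\rangle\le\Big(W\sum_k\operatorname{tr}(Y_kZ_k)\Big)^{1/2}. \tag{3}$$
The nonzero eigenvalues of $Y_k$ are those of $\Pi_k\Gamma\Pi_k$. Hence $\|Y_k\|\le2^{k+1}$ and $\sum_k\operatorname{tr}Y_k\le W$. By (2),
$$\sum_k\operatorname{tr}(Y_kZ_k^{\ell/2})\le2a^{-\ell}\sum_k2^{k+1}|U_k|\le2a^{-\ell}\sum_j4Td_j=\frac{8sW}{\sigma^2a^\ell}.$$
Expand each trace in an eigenbasis of $Z_k$, in which $Y_k$ has nonnegative diagonal entries. Hölder's inequality gives
$$\sum_k\operatorname{tr}(Y_kZ_k)\le W^{1-2/\ell}\Big(\frac{8sW}{\sigma^2a^\ell}\Big)^{2/\ell}=\frac W{a^2}\Big(\frac{8s}{\sigma^2}\Big)^{2/\ell}.$$
Substituting this into (3) finishes the proof. ■

To state the main theorem, let $\Psi(x)=x$ for $x\le2$ and $\Psi(x)=2\sqrt{x-1}$ for $x\ge2$. For $\epsilon\in(0,1]$ define
$$\eta=\frac{\log\big(9/(\epsilon z)\big)}{\log\big(1+\epsilon\sqrt d/6\big)},\qquad K_0(s,\epsilon)=\frac{81}{z(1-z)\epsilon^2}\Big(\frac{72s}{\epsilon^2}\Big)^{1+\eta}. \tag{4}$$

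**Theorem 3.4** *Take any graph, any order of its links and any graphs $G_e$ as in Section 2.1. Run PageRank with $K\ge K_0(s,\epsilon)$. Then for every latent space of crowding at most $s$ and every set $F$ of missed arcs,*
$$\sum_{(i,j)\in F}M_{ij}\le n\,\Psi(|F|/n)+2m\epsilon . \tag{5}$$
*In particular, if the latent space has homophily $h$, then*
$$\boxed{\ \text{recall}\ \ge\ \Phi_d(h-\epsilon).\ }$$

**Proof:** Let $S=72s/\epsilon^2$, let $\ell$ be the least positive even integer with $S^{1/\ell}\le1+\epsilon\sqrt d/6$, and let $\theta=(\epsilon/9)^\ell/S$. Then $\ell<2+\log S/\log(1+\epsilon\sqrt d/6)$, so
$$\frac1{(1-z)z^{\ell-1}\theta}=\frac{zS}{1-z}\Big(\frac9{\epsilon z}\Big)^{\ell}\le K_0(s,\epsilon). \tag{6}$$

Every missed arc $(i,j)$ is weak. Indeed, the scores sum to $1$, so $\pi_i(j)<1/K$. On the other hand, $G_e$ contains all earlier links, and its degrees are at most those of $G$. So an arc that is not weak has $\pi_i(j)>(1-z)z^{\ell-1}\theta$, which is at least $1/K$ by (6).

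Let $x=|F|/n$. Choose $a=1$ if $x\le2$, and $a=\sqrt{x-1}$ otherwise. By (1), $W/a=n\Psi(x)+6m\theta^{1/\ell}$. Lemma 3.3 with $\sigma=\epsilon/3$ gives
$$\sum_{(i,j)\in F}M_{ij}\le n\Psi(x)+\frac{2m\epsilon}3+(S^{1/\ell}-1)\,n\Psi(x)+6m(S\theta)^{1/\ell}.$$
Since $\Psi(x)\le2\sqrt x\le2\sqrt d$, the third term is at most $2m\epsilon/3$. The fourth equals $2m\epsilon/3$. This proves (5).

Now let $F$ contain all missed arcs, so that the recall is $1-x/d$. Put $h'=h-\epsilon$. The other arcs have $M_{ij}\le1$, so (5) gives $x-\Psi(x)\le(1-h')d$. For $x\ge2$ the left side is $(\sqrt{x-1}-1)^2$. Hence
$$x\le1+\big(1+\sqrt{(1-h')d}\big)^2=d\,\big(1-\Phi_d(h')\big),$$
and this also holds for $x<2$. ■

Inequality (5) also compares PageRank with the latent space link by link. It gives a margin bound in the style of the perceptron.

**Corollary 3.5** *In the setting of Theorem 3.4, for every $\mu>0$, the missed arcs with $M_{ij}\ge\mu$ make up at most a fraction $4/(\mu^2d)+2\epsilon/\mu$ of all arcs.*

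**Proof:** For this set $F$, (5) gives $\mu|F|\le2\sqrt{n|F|}+2m\epsilon\le\mu|F|/2+2n/\mu+2m\epsilon$. ■

**Observations.** (1) For fixed $\epsilon$ and $z$, we have $\eta=O(1/\log d)$ as $d\to\infty$. If $s$ is bounded by a fixed power of $d$, then $K_0=O(s)$, which matches the competitor's own lists up to a constant. (2) For $d\ge2$, the increasing function $\Phi_d$ vanishes at
$$\rho_d=2\sqrt{d-1}/d .$$
Any homophily above $\rho_d$ therefore gives positive recall, even at constant degree. (3) The proof uses only paths with fewer than $\ell$ links, so the PageRank series may be truncated there.

## 4 Nodes with Positions in Euclidean Space

Place the nodes at arbitrary distinct points $x_i\in\mathbb R^D$. The ideal predictor of Sarkar et al. (2010) knows these points and suggests nodes in order of distance. For an integer $1\le s<n$, call a pair $i,j$ *$s$-close* if each of the closed balls of radius $|x_i-x_j|$ about $x_i$ and $x_j$ contains at most $s$ nodes. The density of the points may vary arbitrarily from place to place.

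**Theorem 4.1** *For every graph, arrival order and placement in $\mathbb R^D$, run PageRank with $K\ge K_0\big((65D)^Ds,\epsilon\big)$. Then the missed arcs between $s$-close nodes make up at most a fraction $16/d+4\epsilon$ of all arcs.*

**Proof:** Let $r_i$ be the least radius at which the closed ball about $x_i$ contains more than $s$ nodes. Then $|r_i-r_j|\le|x_i-x_j|$. An $s$-close pair has $|x_i-x_j|<\min(r_i,r_j)$, so $|\log_2r_i-\log_2r_j|<1$.

We build a random partition of the nodes. First cut the values $\log_2r_i$ into intervals of length $4$, with a uniform random shift. This gives classes of the form $\{i:r\le r_i<16r\}$. Then cut each class by a uniformly shifted grid of side $64\sqrt D\,r$. The first step separates an $s$-close pair with probability at most $1/4$. If it does not, the second does so with probability at most $\sqrt D\,|x_i-x_j|/(64\sqrt D\,r)\le1/4$.

Each grid cube splits into $(65D)^D$ cubes of diameter less than $r$. Each of these holds at most $s$ nodes of the class, because $r\le r_i$ in the class. So every part has at most $(65D)^Ds$ nodes.

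Let $M_{ij}$ be the probability that $i$ and $j$ share a part. This matrix is positive semidefinite with unit diagonal, and $\sum_jM_{ij}^2\le\sum_jM_{ij}\le(65D)^Ds$. On $s$-close pairs $M_{ij}\ge1/2$. Apply Corollary 3.5 with $\mu=1/2$. ■

**Observations.** The theorem holds for every outcome of the models of Sarkar et al. (2010), deterministic or not, with identical or distinct radii, once link directions are ignored. It still holds after an adversary adds and deletes links. For their uniform positions in a ball, a Chernoff bound shows that with high probability every node is $O_D(s+\log n)$-close to each of its $s$ nearest nodes. So the links covered by the theorem include those found by ranking all nodes by true distance.

## 5 Optimality and a Converse

The threshold $\rho_d$ appears because this much homophily is present in every regular graph. The following construction adapts the test vectors in the proof of the Alon–Boppana bound (Nilli, 1991).

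**Lemma 5.1** *Let $k\ge2$ and $R\ge1$ be integers. Every $k$-regular graph has unit vectors $w_i\in\mathbb R^n$, with $w_i$ supported within distance $R$ of $i$, such that $\langle w_i,w_j\rangle\ge\rho_k-1/(R+1)$ on every link. Their crowding is at most $k^{2R+1}$.*

**Proof:** On the $k$-regular tree, let $\phi_y$ equal $(k-1)^{-t/2}$ at distance $t\le R$ from $y$, and $0$ elsewhere. Then $|\phi_y|^2=1+Rk/(k-1)$. For adjacent $y,y'$ we have $\langle\phi_y,\phi_{y'}\rangle=2R/\sqrt{k-1}$. The second quantity divided by the first is at least $\rho_kR/(R+1)$.

For a lift $y$ of $i$, let $w_i(l)$ be the norm of $\phi_y/|\phi_y|$ restricted to the lifts of $l$. This does not depend on the choice of $y$. Cauchy–Schwarz on each set of lifts shows that inner products can only increase. Finally, $w_i$ and $w_j$ are orthogonal when $i$ and $j$ are more than $2R$ apart. ■

**Theorem 5.2** *Let $k$ be an integer with $2\le k\le d$, and let $h=1-(k-2\sqrt{k-1})/d$, so that $\Phi_d(h)=1-k/d$. For every $\gamma>0$ there are a number $s$ and random graphs, with $n\to\infty$ and average degree tending to $d$, such that:*

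1. *every outcome has a latent space of crowding at most $s$ and homophily at least $h-\gamma$;*
2. *every predictor with $K=o(n)$ has expected recall at most $\Phi_d(h)+\gamma$ for large $n$, even in the leave-one-out protocol.*

**Proof:** Fix a small $\beta>0$ and large integers $b$ and $R$. Take $k+1$ groups of $L$ nodes, with $L\to\infty$. Join each two groups by an independent, uniformly random matching of $\lfloor(1-\beta)L\rfloor$ links. Add enough disjoint cliques of size $b$ to bring the average degree to $d+o(1)$. The cliques hold at most a fraction $d/(b-1)+o(1)$ of the nodes. So $n=O(L)$, and the fraction $f$ of links that lie in the matchings can be made as close to $k/d$ as we like.

Complete the matchings to a $k$-regular graph, and give its nodes the vectors of Lemma 5.1. Give all nodes of a clique one unit vector, orthogonal to all the other vectors. The crowding is at most $s=\max(b,k^{2R+1})$. The homophily is at least $1-f+f\rho_k-1/(R+1)$, which exceeds $h-\gamma$ for suitable $\beta,b,R$.

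Now hide a uniformly random arc $(i,j)$ of the matchings. Condition on $i$, on the group of $j$, and on all other links. Then $j$ is uniform among the nodes of its group that have no partner in the group of $i$. There are at least $\beta L$ of them. The expected recall is therefore at most $1-f+K/(\beta L)$. ■

These values of $h$ decrease from $1$ in steps smaller than $1/d$. At each of them PageRank, online and with lists of bounded length, comes arbitrarily close to the best worst-case recall of any predictor with lists of length $o(n)$. For integer $d$, the case $k=d$ shows that homophily below $\rho_d$ guarantees nothing.

The next theorem shows that on regular graphs a latent space is also necessary for PageRank to succeed.

**Theorem 5.3** *Fix an integer $d\ge3$ and a sequence of $d$-regular graphs whose sizes tend to infinity. The following are equivalent.*

*(a) For some fixed $K$, the leave-one-out recall of PageRank does not tend to $0$.*

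*(b) For some fixed $s$ and $\gamma>0$, infinitely many of the graphs have a latent space of crowding at most $s$ and homophily at least $\rho_d+\gamma$.*

Theorem 3.4 shows that (b) implies (a). The other direction uses the measurable Kesten theorem of Abért et al. (2016), and is proved in the appendix.

## 6 Degree Weights and Longer Paths

**Weights.** Many heuristics score a non-neighbor $j$ of $i$ by a convergent sum
$$\sum_{t\ge2}c_t\sum_{\text{walks }i=i_0,\dots,i_t=j}\ \prod_{r=1}^{t-1}w(\deg i_r),\qquad c_t\ge0, \tag{7}$$
computed in the observed graph. Common neighbors and the index of Katz (1953) use $w=1$. Adamic and Adar (2003) use $w(x)=1/\log x$. Sarkar et al. (2010) suggest $w(x)=x^{-1/D}$. PageRank uses $w(x)=1/x$. For $D\ge2$, the next theorem covers all of these weights except the last.

**Theorem 6.1** *Let $w$ be positive, with $w(x)\ge x^{b-1}$ for some $b\in(0,1]$ and all large $x$. For every $\gamma>0$ there are a number $s$ and arbitrarily large graphs of average degree at least $1/\gamma$ such that:*

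1. *some latent space has crowding at most $s$ and homophily at least $1-\gamma$;*
2. *for every choice of the $c_t$, which may depend on the graph, the score (7) has leave-one-out recall at most $\gamma$ whenever $K\le\sqrt n/2$. So does ranking by shortest path.*

**Proof:** Take a large $k$, and a $k$-regular graph $Q$ of girth $g\ge4+1/b$ (Erdős & Sachs, 1963). Let $s$ be its number of nodes, and let $H$ be a large multiple of $s$. Form a clique on $H$ nodes, called the *core*, and split it into groups of size $s$. For each group take $H$ copies of $Q$. Join the $r$th node of each copy to the $r$th node of the group by a new path of length two.

Then $n=2H^2+H$, and the average degree is at least $k/3$. At least a fraction $k/(k+5)$ of the links lie in the copies. Taking the copies as communities, with all other nodes as singletons, proves the first claim.

Hide a link $ij$ of a copy, and let $f_t(y)$ be the inner sum of (7) for walks of $t$ steps from $i$ to $y$. Let $l$ be any core node. The distance from $i$ to $l$ is $2$ or $3$, while the distance to $j$ is at least $4$. As $H>\sqrt n/2$, it suffices to show that $f_t(j)\le f_t(l)$ for all $t\ge4$. Put
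$$w_1=w(2H-1),\qquad\Lambda=(H-2)w_1\ge H^b/3,\qquad\lambda=(k+1)\max\{w(2),w(k),w(k+1)\}.$$
For $v\ge2$, any two core nodes, equal or not, are joined by at least $(H-2)^{v-1}$ walks of $v$ steps inside the core.

*Walks to $j$ that avoid the core.* These need $t\ge g-1\ge3+1/b$, and they contribute at most $\lambda^{t-1}$. Walks that go straight to the core and stay there give $f_t(l)\ge w(2)\Lambda^{t-2}/H$. The ratio is at most $\lambda H(\lambda/\Lambda)^{1+1/b}/w(2)$, which tends to $0$ as $H\to\infty$.

*Walks to $j$ that meet the core.* Suppose the last visit to the core is at time $t-v$, so that $v\ge2$. Let $X$ be the sum of $f_{t-v}$ over the core. Counting backwards from $j$, these walks contribute at most $Xw_1\lambda^{v-1}$. Continuing inside the core instead shows that $f_t(l)\ge Xw_1\Lambda^{v-1}$. Summed over $v$, the contribution is at most $f_t(l)\sum_{v\ge2}(\lambda/\Lambda)^{v-1}$.

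Thus $f_t(j)=o(f_t(l))$ as $H\to\infty$, uniformly in $t$. ■

On the same graphs, for small $\gamma$, PageRank has recall close to $1$ with lists of bounded length.

**Path lengths.** For fixed $\epsilon$ and large $d$, Theorem 3.4 uses paths of length at most $(2+o(1))\log s/\log d+2$. When $72s/\epsilon^2\le(\epsilon\sqrt d/6)^4$, paths of length two and three suffice. So longer paths are needed only when the crowding is large compared with the degree.

This order cannot be improved. For $d\ge3$ there are $d$-regular graphs of girth at least $g$ on $s\le d^g$ nodes (Erdős & Sachs, 1963). Disjoint copies of such a graph have $h=1$, yet no path shorter than $\log s/\log d-1$ joins the ends of a hidden link.

**List lengths.** For large $d$, the excess exponent in (4) is $\eta\approx2\log(9/(\epsilon z))/\log d$. For PageRank this is correct up to a constant factor.

**Theorem 6.2** *Fix $z$, then a sufficiently small $\epsilon>0$, and then a sufficiently large integer $d$. Put $\zeta=\log(1/\epsilon)/\log d$. For arbitrarily large $s$ there is a $d$-regular graph, with a latent space of crowding at most $s$ and homophily at least $3\epsilon$, on which PageRank with $K\le s^{1+\zeta/4}$ has leave-one-out recall at most $\epsilon$.*

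By comparison, Theorem 3.4 gives these graphs recall at least $\Phi_d(2\epsilon)\approx2\epsilon$ once $K\ge K_0(s,\epsilon)$. The proof is in the appendix.

## 7 Summary and Discussion

The existence of a latent space with enough homophily and small crowding makes personalized PageRank a good link predictor. The graph need not be random, its degrees may be small and irregular, and its links may arrive in adversarial order. The guaranteed recall is the best possible for any algorithm on a fine grid of homophily values. On regular graphs, the success of PageRank is equivalent to the existence of such a space. The analysis also accounts for two features of successful heuristics: short paths suffice unless crowding is large, and hubs must be discounted by nearly their full degree.

Some limits should be noted. The constants in $K_0$ are large, and the results concern lists rather than the single best suggestion. Theorem 6.1 is a worst-case statement, so it does not contradict good performance of other weights in particular models. We have not determined the exact optimal recall between the grid values of Theorem 5.2, or the right converse for irregular graphs. We also do not know whether a different path-based score can remove the exponent $\eta$.

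## 8 Appendix

**Proof of Theorem 5.3, (a) implies (b).** We use Theorem 5 of Abért et al. (2016): a $d$-regular unimodular random graph that is almost surely infinite, and whose random walk almost surely has spectral radius at most $\rho_d$, is almost surely the $d$-regular tree.

*Predicted links lie on short cycles.* Suppose $(i,j)$ is not missed and $n>K$. Then $\pi_i(j)>0$. Let $\psi(l)$ be $\pi_i(l)$ divided by the degree of $l$ in $G-ij$. For $l\ne i$, $\psi(l)$ is $z$ times the average of $\psi$ over the neighbors of $l$. So there is a path from $j$ to $i$ along which $\psi$ strictly increases. Its interior nodes have degree $d$, so they score higher than $j$. There are thus fewer than $K$ of them, and $ij$ lies on a cycle of length at most $K+1$.

*Short cycles give large eigenvalues.* By (a), we may pass to a subsequence along which a fixed positive fraction of the nodes lie on such cycles, and which converges in the Benjamini–Schramm sense. The limit is a unimodular random graph that has a cycle with positive probability. Let $P$ now denote the random walk matrix of the full graph, and $\nu_n$ its eigenvalue distribution. Then $\nu_n$ converges weakly to $\nu$, the expected spectral measure at the root of the limit.

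We claim that $\nu((\rho_d,1])>0$. Otherwise $\nu$ is supported on $[-\rho_d,\rho_d]$, because its odd moments are nonnegative. Then almost surely the $2t$-step return probability at the root is at most $\rho_d^{2t}$ for all $t$. So the limit is infinite with spectral radius at most $\rho_d$, and the cited theorem makes it a tree. This is a contradiction.

By polynomial approximation, there is therefore a polynomial $g$ with $|g|\le1$ on $[-1,1]$ and
$$c=\int(\lambda-\rho_d)\,g(\lambda)^2\,d\nu(\lambda)>0 .$$

*Building the latent space.* Let $e_i$ be the $i$th coordinate vector, and let $b_i=|g(P)e_i|^2\le1$. Take $w_i$ from Lemma 5.1. For $\tau\in(0,1)$, define the unit vectors
$$u_i=v_i=\big(\sqrt\tau\,g(P)e_i,\ \sqrt{1-\tau b_i}\;w_i\big).$$
Both components are supported within distance $R'=\max(R,\deg g)$ of $i$, so the crowding is at most $d^{2R'+1}$.

From $\sqrt{1-y}\ge1-y/2-y^2/2$ on $[0,1]$ we get
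$$\sqrt{(1-\tau b_i)(1-\tau b_j)}\ge1-\tau(b_i+b_j)/2-\tau^2 .$$
The average of $b_i$ over nodes is $\int g^2d\nu_n$. The average of $\langle g(P)e_i,g(P)e_j\rangle$ over arcs is $\int\lambda g^2d\nu_n$. Hence the homophily is at least
$$\tau\int\lambda g^2\,d\nu_n+\rho_d\Big(1-\tau\int g^2\,d\nu_n-\tau^2\Big)-\frac1{R+1}.$$
This converges to $\rho_d+c\tau-\rho_d\tau^2-1/(R+1)$, which exceeds $\rho_d$ if we choose $\tau$ small and then $R$ large. ■

**Proof of Theorem 6.2.** Let $k=\lceil3\epsilon d\rceil$ and $\beta=2z/((1-z)d)$. Take $\epsilon$ small and then $d$ large, so that
$$\beta k\le\sqrt\epsilon\le\tfrac12,\quad\log(1/\epsilon)\ge12\log(2/z),\quad 8/k\le\epsilon/2,\quad d-k-1\ge d/2,\quad\zeta\le1 .$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $z,\epsilon,d$, but not on $s$.

*The communities.* Take $k+1$ groups of $L$ nodes, and join each two by an independent uniform perfect matching. This gives a $k$-regular graph $Q$ on $s=(k+1)L$ nodes. For a uniformly random arc $(i,j)$, let $N_v$ count the simple paths of $v$ links from $i$ to $j$ in $Q-ij$. We always have $N_v\le k^v$.

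Such a path is determined by its sequence of groups, for which there are at most $k^{v-1}$ choices. Reveal $ij$, and then the links of the path one at a time. The last link must be new, so it ends at $j$ with probability at most $1/(L-v)$. Hence $\mathbb EN_v\le4k^v/s$ for $v\le L/2$.

Let $r=\lfloor\log_ks\rfloor-1$. Then $\sum_{v\le r}\mathbb EN_v\le8/k\le\epsilon/2$, while
$$\sum_{v>r}\beta^v\,\mathbb EN_v=O(\epsilon^{r/2}/s)=O(s^{-1-\zeta/2}).$$
By Markov's inequality, we can fix $Q$ so that all but a fraction $\epsilon$ of its arcs satisfy
$$\sum_v\beta^vN_v=O(s^{-1-\zeta/2}). \tag{8}$$

*The graph.* The Cartesian product of $Q$ with a clique on $d-k+1$ nodes is $d$-regular. Call its links in copies of $Q$ *inner*, and the others *outer*. Take an $N$-fold lift in which inner links are lifted by the identity, and outer links by independent uniform permutations. The copies of $Q$, taken as communities, give crowding $s$ and homophily $k/d\ge3\epsilon$.

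Choose an integer $R$ with $z^R\le s^{-2}$. The expected number of cycles of length at most $2R$ that contain an outer link stays bounded as $N\to\infty$. This is because the last outer link of such a cycle must land in a prescribed sheet. So we can fix lifts in which all but $o(1)$ of the nodes are at distance more than $R$ from all these cycles.

*The hidden node scores low.* Let $i$ be such a node, and let $(i,j)$ be an outer arc or an inner arc satisfying (8). Walks of more than $R$ steps add at most $s^{-2}$ to $\pi_i(j)$. If $ij$ is outer, no shorter walk reaches $j$. If $ij$ is inner, erasing the loops from a shorter walk to $j$ leaves a simple path in the copy of $Q$. The loops at one node contribute a factor of at most $1/(1-z)$. So the walks that reduce to a given path of $v$ links add at most
$$(1-z)\Big(\frac z{d-1}\Big)^v(1-z)^{-(v+1)}\le\beta^v .$$
In both cases $\pi_i(j)=O(s^{-1-\zeta/2})$.

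*Many nodes score higher.* For $t\le R$, the non-backtracking walks of $t$ outer links from $i$ end at $(d/2)^t$ or more distinct nodes. Each of these scores at least $(1-z)(z/d)^t$. This exceeds $\pi_i(j)$ for some
$$t=\frac{(1+\zeta/2)\log s}{\log(d/z)}-O(1)\le R .$$
Since $\log(d/2)/\log(d/z)\ge1-\zeta/12$, the number of nodes that score higher than $j$ is
$$\Omega\big(s^{(1+\zeta/2)(1-\zeta/12)}\big)=\Omega\big(s^{1+3\zeta/8}\big).$$
For large $s$ this exceeds $s^{1+\zeta/4}$, so the arc is missed. The recall is thus at most $\epsilon k/d+o(1)$, which is less than $\epsilon$ for large $N$. ■
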